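\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hamiltonian networks without target error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian network (HNet) trained through an integrator on states recorded a time $h$ apart learns an inverse modified Hamiltonian. The known corrections make the resulting target error small as $h\to0$. We show that the target error can be removed at a fixed step, small or large, by solving a linear problem. We introduce a quadratic loss that contains no integrator and is built from conservation of energy and the action of the observed map. For almost every $h>0$, its network target in an energy well exists, is unique, and is the true Hamiltonian. The result covers natural mechanical systems with Morse potentials and strongly convex Hamiltonians, whether the motion is integrable, chaotic or mixed. The only aliasing left to be resolved is that of the small oscillations at the local minima. One linear least squares problem and one defect correction then recover the vector field from $n$ noisy pairs of states with error $O(n^{-1/2+\eta})$, for any $\eta>0$, with $h$ fixed. For an arbitrary smooth confining Hamiltonian and almost every $h$, we also determine all Hamiltonians that produce the same data, and we bound the error of an ordinary HNet by its mean square loss.
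\end{abstract}

\section{Introduction}

A differential equation is seldom observed directly. An experiment supplies states recorded at equally spaced times, and the spacing $h$ is often fixed by the instrument. Multistep networks \cite{raissi} and ODE networks \cite{chen} fit a vector field to such data by placing a numerical integrator inside the loss. For a conservative problem, the equation sought is a Hamiltonian system
\begin{equation}\label{eq:ham}
\dot y=X_H(y):=J^{-1}\nabla H(y),\qquad y=(p,q)\in\R^{2d},\qquad
J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},
\end{equation}
and HNets \cite{bertalan,greydanus} parametrize the scalar function $H$.

Zhu, Jin and Tang \cite{zjt} observed that the function at which such a loss vanishes, the \emph{network target}, differs from $H$. For a symplectic integrator of order $\nu$, they identified it as a formal series $H+O(h^\nu)$, the Hamiltonian of the inverse modified equation (see also \cite{chv}). They named the difference the \emph{target error}, and noted that it dominates once the network and the data set are large.

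Later work has made this error smaller. David and M\'ehats \cite{dm} and Offen and Ober-Bl\"obaum \cite{oo} related the targets of one-stage methods to generating functions and gave corrections of higher order in $h$. Zhu, Jin, Zhu and Tang \cite{zjzt} proved rigorous bounds for small steps and analytic networks, with the loss measured on a complex domain. Hu, Mart\'in de Diego, Ortega and Vaquero \cite{hu} recently combined finite-sample bounds with Richardson extrapolation. In all of these results, the bound for the error in $H$ keeps a term that more data cannot reduce at a fixed step.

There are real obstacles at a fixed step. For general vector fields of smoothness $s$, Sch\"otz and Siebel \cite{ss} proved a minimax lower bound of order $h^s$ for every sample size. The sampling theorem of Zeng et al.\ \cite{zeng} gives exact identification below a Nyquist-type bound, but it needs an invariant space of observables on which the Koopman generator is bounded. One may also replace the integrator by the exact flow of the network. The loss is then nonconvex, and one still has to know whether a small loss implies a small error.

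Our approach uses a second quantity that is contained in the data. Let $\phi_t$ be the flow of \eqref{eq:ham}.

\begin{definition}
Write $(\bar p,\bar q)=\phi_h(p,q)$. The \emph{action} of $\phi_h$ is the function $S$, unique up to a constant, with $dS=\bar p\cdot d\bar q-p\cdot dq$.
\end{definition}

Thus $S$ can be computed from the map $\phi_h$ without knowing $H$. We train two scalar networks $u$ and $w$ on the equations
\begin{equation}\label{eq:system}
u\circ\phi_h-u=0,\qquad\quad p\cdot\nabla_pu-u+w\circ\phi_h-w=S/h .
\end{equation}
Both are linear in $(u,w)$. The first is conservation of energy, which every first integral satisfies. We call the second the \textbf{action equation}. It selects $H$ among the first integrals, while $w$ absorbs the whole effect of the finite step. For almost every $h>0$ we prove the following.
\begin{enumerate}[(1)]
\item Under a virial condition that holds for natural mechanical systems with Morse potentials, \eqref{eq:system} has a solution with $u=H$. Once the quadratic Taylor polynomials at the local minima are fixed, there is no other $u$, and the residual controls $u-H$ (Theorem~\ref{thm:target}). The target error is therefore zero.
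\item Under the same condition, data of accuracy $\eps$ give $X_H$ with accuracy $\eps^{1-\eta}$ through linear least squares and one defect correction. Noisy samples give the nearly parametric rate $n^{-1/2+\eta}$ (Theorem~\ref{thm:learn} and Corollary~\ref{cor:rate}).
\item Without the virial condition, the Hamiltonians with the same data as $H$ are exactly those that differ from it by a first integral with $h$-periodic flow. If these are excluded, the real mean square loss of an ordinary HNet controls its error (Theorem~\ref{thm:hnet}).
\end{enumerate}
No integrability, ergodicity, analyticity or smallness of $h$ is assumed. To our knowledge, these are the first results of this kind at a fixed step.

Several ingredients come from elsewhere. Conservation laws have been used as linear equations for classical \cite{kaiser} and quantum \cite{li} systems. The action equation, tested against a constant, is the usual formula for the Calabi invariant \cite{calabi}; we test it against first integrals. Lemma~\ref{lem:lap} is a version of the abstract limiting absorption principle \cite{yafaev}. It is proved with the classical square root argument for functions of positive real part \cite{duren}, and Forni \cite{forni} earlier used boundary values of resolvents to solve cohomological equations for almost every parameter. The virial condition is modelled on Weinstein structures \cite{ce}. We also use defect correction \cite{stetter} and Yorke's lower bound for periods \cite{yorke}.

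Section~\ref{sec:target} introduces the loss and determines its network target. Section~\ref{sec:learn} treats inexact data and ordinary HNets, and gives examples that limit the results. Section~\ref{sec:concl} concludes.

\section{Network targets and the action equation}\label{sec:target}

\subsection{Target error}\label{sec:setting}

Throughout, $H\in C^\infty(\R^{2d})$ and $H(y)\to+\infty$ as $|y|\to\infty$. We wish to learn $H$ in a \emph{well} $\Omega$, that is, a connected component of a set $\{H<E^*\}$. For $E<E^*$ the set $\Omega_E=\Omega\cap\{H\le E\}$ is compact and invariant. The data are the values of $\phi_h$ on an open ball $B\supset\overline\Omega$. The libration region of the pendulum is also covered, since for $h$ in a bounded interval $H$ can be changed far away without changing the data.

We write $W^s$ for the $L^2$ Sobolev space of order $s$ on $\R^{2d}$, $\|\cdot\|_s$ for its norm, and $\ip\cdot\cdot$ for the $L^2$ pairing. The flow of another Hamiltonian $K$ is $\phi^K_t$. Put
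\[
Dv=X_H\cdot\nabla v,\qquad U_tv=v\circ\phi_t,\qquad
A_h=\frac1h\int_0^hU_t\,dt,\qquad \Lambda v=p\cdot\nabla_pv-v .
\]
Constants $C$ may depend on $H$, $h$, the domains, the exponents and the a priori bounds, but not on the functions being estimated or on the small parameters.

Equation \eqref{eq:ham} gives $\frac{d}{dt}\phi_t^*(p\cdot dq)=d(U_t\Lambda H)$. We normalize $S$ to vanish at the centre of $B$. Since $\Lambda(H+c)=\Lambda H-c$, exactly one choice of the additive constant in $H$ gives
\begin{equation}\label{eq:action}
S/h=A_h\Lambda H ,
\end{equation}
and we make this choice.

\begin{assumption}[virial condition]\label{ass}
The critical points of $H$ in $\Omega$ are finite in number. Each is either a nondegenerate local minimum or is unstable, in the sense that $J^{-1}\nabla^2H$ has an eigenvalue with positive real part there. For some $g\in C^\infty(\Omega)$, the function
\begin{equation}\label{eq:virial}
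\Gamma=p\cdot\nabla_pH+Dg
\end{equation}
is positive at all other points of $\Omega$.
\end{assumption}

The function $g$ is used only in the proofs, and the learner need not know it.

\begin{example}\label{ex:mech}
Let $H=\frac12p^TG(q)p+V(q)$, with $G$ positive definite and $V$ a Morse function. A critical point that is not a minimum is unstable. Take $g=\int_0^1(1-t)U_t(p^TGp)\,dt$. Then $\Gamma=\int_0^1U_t(p^TGp)\,dt$, which vanishes only at equilibria. So Assumption~\ref{ass} holds in every well.
\end{example}

\begin{example}\label{ex:star}
Let $z=(p_z,q_z)$ be a nondegenerate local minimum. The choice $g=-\frac12(p+p_z)\cdot(q-q_z)$ gives $\Gamma=\frac12(y-z)\cdot\nabla H$. Hence Assumption~\ref{ass} holds in every sufficiently small well around $z$, and in every well if $\nabla^2H$ is everywhere positive definite.
\end{example}

Let $\cZ$ be the set of nondegenerate local minima in $\Omega$, and write $[u]_z=(u(z),\nabla u(z),\nabla^2u(z))$. For $z\in\cZ$ we have $\phi_h'(z)=\exp(hJ^{-1}\nabla^2H(z))$. Together with \eqref{eq:action}, this gives
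\begin{equation}\label{eq:anchor}
[H]_z=\bigl(-S(z)/h,\ 0,\ h^{-1}J\log\phi_h'(z)\bigr).
\end{equation}
The right side is determined by the data once we know which fixed points of $\phi_h$ are the minima and which matrix logarithm to take. We assume that this is known. The principal logarithm is correct when the frequencies of small oscillations at $z$ are below $\pi/h$. Example~\ref{ex:alias} shows that some information of this kind is necessary.

Fix $r=5d+3$ and $\beta\in C_c^\infty(B)$ with $\beta=1$ on $\Omega$. For smooth $u$ and $w\in W^{-r}$, define
\begin{equation}\label{eq:loss}
\begin{aligned}
\cL(u,w)={}&\|u\circ\phi_h-u\|_{L^2(B)}^2
+\bigl\|\beta\,(\Lambda u+w\circ\phi_h-w-S/h)\bigr\|_{-r-1}^2\\
&+\sum_{z\in\cZ}\bigl|[u]_z-[H]_z\bigr|^2 .
\end{aligned}
\end{equation}
This is a convex quadratic functional of $(u,w)$. The following adapts the definition in \cite{zjt} to a loss formed from the complete data. Finite samples are treated in Section~\ref{sec:linear}.

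\begin{definition}
A smooth function $u$ is a \emph{network target} of \eqref{eq:loss} if $\cL(u,w)=0$ for some $w\in W^{-r}$. Its \emph{target error} is the restriction of $u-H$ to $\Omega$.
\end{definition}

By \eqref{eq:action}, $H$ is a network target if $(U_h-1)w=(A_h-1)\Lambda H$ can be solved on $B$. Formally,
\[
w=\Bigl(\frac1{hD}-\frac1{\ee^{hD}-1}\Bigr)\Lambda H=\frac12\Lambda H-\frac h{12}D\Lambda H+\cdots .
\]
So the power series in $h$, which for an integrator modifies the Hamiltonian, now appears only in $w$. The multiplier has poles at the frequencies $2\pi k/h$, $k\ne0$, and the spectrum of $D$ may be the whole imaginary axis. We first show that the equation can nevertheless be solved for almost every $h$.

\subsection{Resonant steps}

Assumption~\ref{ass} is not used in this subsection. The flow preserves volume, so $U_t=\ee^{itL}$ for a self-adjoint operator $L$ on $L^2(\R^{2d};\mathbb C)$. Call $h>0$ \emph{resonant} if $\ee^{ih\omega}=1$ for some nonzero eigenvalue $\omega$ of $L$. Since $L^2$ is separable, the set $\cR$ of resonant steps is countable. By the spectral theorem,
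\begin{equation}\label{eq:kernel}
\ker(U_h-1)=\ker L\qquad\text{for }h\notin\cR .
\end{equation}
We need a quantitative form of this identity.

\begin{lemma}\label{lem:lap}
There is a set $\cG\subset(0,\infty)\setminus\cR$ of full Lebesgue measure with the following property. For $h\in\cG$ and a compact set $\cK$, there is $C$ such that all $f,v\in W^r$ supported in $\cK$ satisfy
\begin{align}
|\ip{(A_h-1)f}{v}|&\le C\|f\|_r\|(U_h-1)v\|_r,\label{eq:lap1}\\
\|Dv\|_{-r-1}&\le C\|(U_h-1)v\|_r .\label{eq:lap2}
\end{align}
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$. Let $\Pi$ be the spectral projection of $L$ onto $|\omega|>1/m$. For $\tau>0$ define the bounded operator
\[
R_{h,\tau}=(1-\ee^{ihL-\tau|L|})^{-1}\Pi .
\]
If $\mu\ne0$ is a finite positive measure on $(1/m,\infty)$, then $F(\zeta)=\int(1-\ee^{i\zeta\omega})^{-1}d\mu(\omega)$ is holomorphic with positive real part for $\operatorname{Im}\zeta>0$, and bounded for $\operatorname{Im}\zeta\ge\tau$. Hence $|F|^{1/2}\le\sqrt2\operatorname{Re}\sqrt F$, and the Poisson formula gives
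\[
\int_\R\frac{|F(h+i\tau)|^{1/2}}{1+h^2}\,dh
\le\sqrt2\,\pi\operatorname{Re}\sqrt{F(i+i\tau)}
\le\sqrt2\,\pi\Bigl(\frac{\mu(\R)}{1-\ee^{-1/m}}\Bigr)^{1/2}.
\]
For $f\in L^2$ we have $\ip{R_{h,\tau}f}{f}=F_+(h+i\tau)+\overline{F_-(h+i\tau)}$, where $F_\pm$ are formed in this way from the positive and the reflected negative half of the spectral measure of $f$. Let $f_j$, $j\in\mathbb Z^{2d}$, be the orthonormal Fourier basis of the cube $Q_m=(-m,m)^{2d}$, extended by zero. By polarization,
\[
\int_\R\frac{|\ip{R_{h,\tau}f_j}{f_k}|^{1/2}}{1+h^2}\,dh\le C_m\qquad\text{for all }j,k,\tau .
\]
The numbers $a_j=(1+|j|)^{-2d-1}$ are summable. By Fatou's lemma, almost every $h$ satisfies
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}\sum_{j,k}a_ja_k|\ip{R_{h,1/n}f_j}{f_k}|^{1/2}<\infty .
\end{equation}
Let $\cG$ be the set of nonresonant $h>0$ for which \eqref{eq:fatou} holds for every $m$.

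Now fix $h\in\cG$. Enlarge $\cK$ to a closed sublevel set of $H$, and choose $m\ge h$ with $\cK\subset Q_m$. The operators $U_t$, $|t|\le h$, preserve the space of $W^r$ functions supported in $\cK$ and are uniformly bounded on it. By \eqref{eq:fatou}, $|\ip{R_{h,\tau}f_j}{f_k}|\le C(a_ja_k)^{-2}$ along a sequence $\tau\to0$. Since $r-(4d+2)>d$, the Cauchy--Schwarz inequality gives $\sum_ja_j^{-2}|\ip f{f_j}|\le C\|f\|_r$ for $f$ supported in $\cK$. Along this sequence, therefore,
\[
|\ip{R_{h,\tau}f}{v}|\le C\|f\|_r\|v\|_r .
\]
The multiplier $(1-\ee^{ih\omega})/(1-\ee^{ih\omega-\tau|\omega|})$ is bounded by $2$, and tends to $1$ unless $\ee^{ih\omega}=1$. As $h\notin\cR$, it follows that $(1-U_h)R_{h,\tau}\to\Pi$ strongly. Thus
\[
|\ip{\Pi(A_h-1)f}{v}|
=\lim|\ip{R_{h,\tau}(A_h-1)f}{U_{-h}(U_h-1)v}|
\le C\|f\|_r\|(U_h-1)v\|_r .
\]
On the range of $1-\Pi$ we have $|hL|\le1$. There $A_h-1$ is the product of $U_h-1$ and a bounded operator, because $(i\theta)^{-1}-(\ee^{i\theta}-1)^{-1}$ is bounded for $|\theta|\le1$. This proves \eqref{eq:lap1}.

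For $f\in C_c^\infty$ we have $Df=h^{-1}(U_h-1)f-(A_h-1)Df$. Multiply $f$ by a fixed cutoff equal to $1$ near $\cK$, and apply \eqref{eq:lap1} on a larger compact set. We obtain $|\ip f{Dv}|=|\ip{Df}v|\le C\|f\|_{r+1}\|(U_h-1)v\|_r$, which is \eqref{eq:lap2}.
\end{proof}

\begin{lemma}\label{lem:conseq}
Let $h\in\cG$.
\begin{enumerate}[(i)]
\item There is $w_*\in W^{-r}$ with $(U_h-1)w_*=(A_h-1)\Lambda H$ on $B$. It can be taken with support in any neighbourhood of $\overline B\cup\phi_h(\overline B)$.
\item Let $E<E^*$ and $0<\kappa<1$. If $s$ is large enough, then the bounds $\|u\|_{C^s(\Omega)}\le M$ and $\|(U_h-1)u\|_{L^2(\Omega)}\le\delta$ imply
\[
\|(U_h-1)u\|_{C^r(\Omega_E)}+\|Du\|_{C^1(\Omega_E)}\le C\delta^{1-\kappa}.
\]
\end{enumerate}
\end{lemma}

Here and in similar estimates below, the left side is bounded a priori, so only small $\delta$ need be considered.

\begin{proof}
(i) Let $O\supset\overline B$ be an open sublevel set of $H$, and let $f\in C_c^\infty$ equal $\Lambda H$ on $O$. By \eqref{eq:lap1}, the functional
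\[
(U_{-h}-1)v\longmapsto\ip{(A_h-1)f}{v},\qquad v\in C_c^\infty(O;\R),
\]
is well defined and bounded in the $W^r$ norm. A bounded extension to $W^r$ is an element of $W^{-r}$ that solves the equation on $O$. Multiplying it by a cutoff equal to $1$ near $\overline B\cup\phi_h(\overline B)$ does not affect the equation on $B$.

(ii) Let $\rho=\chi(H)1_\Omega\in C_c^\infty(\Omega)$ equal $1$ near $\Omega_E$, and put $v=\rho u$. Then $(U_h-1)v=\rho(U_h-1)u$ and $Dv=\rho Du$. Interpolation between $L^2$ and $W^s$ gives $\|(U_h-1)v\|_{r+d+1}\le C\delta^{1-(r+d+1)/s}$. By \eqref{eq:lap2}, the same bound holds for $\|Dv\|_{-r-1}$. Next, $\|Dv\|_{s-1}\le C$ gives $\|Dv\|_{d+2}\le C\|Dv\|_{-r-1}^{1-(r+d+3)/(s+r)}$. Both exponents tend to $1$ as $s\to\infty$, and $W^{k+d+1}$ embeds in $C^k$.
\end{proof}

\subsection{The action equation}

We turn to uniqueness. If $u$ solves \eqref{eq:system} and $h\notin\cR$, then $e=u-H$ is a first integral by \eqref{eq:kernel}, and testing the action equation against a first integral removes $w$. If $e$ had compact support in $\Omega$, we would conclude at once from
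\[
0=\ip{\Lambda e}{e}=-(1+d/2)\|e\|_0^2 .
\]
In general there is a flux through the energy surfaces. We control it with weights that depend on $H$, starting at the minima and moving up in energy. The estimate does not involve $h$.

\begin{proposition}\label{prop:coercive}
Suppose that Assumption~\ref{ass} holds. Let $E<E'<E^*$, with $E$ above all critical values of $H|_\Omega$, and let $0<\eta<1$. The following holds if $s$ is large enough. Suppose that $\|e\|_{C^s(\Omega)}\le M$, $\delta>0$, and
\begin{equation}\label{eq:hyp}
|[e]_z|\le\delta\quad(z\in\cZ),\qquad
\|De\|_{C^0(\Omega_{E'})}\le\delta,\qquad
|\ip{\Lambda e}{\rho e}|\le\delta\|\rho\|_{C^{r+1}}
\end{equation}
for every smooth $\rho$ supported in $\Omega_{E'}$ with $D\rho=0$. Then $\|e\|_{L^2(\Omega_E)}^2\le C\delta^{1-\eta}$.
\end{proposition}

\begin{proof}
Let $O\subset\Omega$ be a component of an open sublevel set, and let $\rho=\chi(H)1_O$ be smooth with compact support in $O\cap\Omega_{E'}$. Integration by parts gives
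\begin{gather*}
2\ip{\Lambda e}{\rho e}=-\int_O\bigl[\chi'(H)\,p\cdot\nabla_pH+(d+2)\chi(H)\bigr]e^2,\\
\int_O\chi'(H)(Dg)\,e^2=-2\int_O\chi'(H)\,g\,e\,De .
\end{gather*}
Hence, for any fixed function $\Gamma$ of the form \eqref{eq:virial},
\begin{equation}\label{eq:flux}
\int_O\bigl[-\chi'(H)\Gamma-(d+2)\chi(H)\bigr]e^2\le C\delta\|\chi\|_{C^{r+1}(H(O))}.
\end{equation}

\emph{Step 1: the minima.}
Let $z\in\cZ$ and $\xi=H-H(z)$. In this step we use $\Gamma=\frac12(y-z)\cdot\nabla H=\xi+O(|y-z|^3)$ from Example~\ref{ex:star}. Put $k=d+\frac52$, and let $O$ be the component of $\{\xi<3a\}$ containing $z$. Fix $a>0$ so small that $O\subset\Omega_E$, that $\xi$ is comparable to $|y-z|^2$ on $O$, and that $k\Gamma\ge(d+\frac94)\xi$ on $O$. Fix an open ball $B_z\subset O\cap\{\xi<a\}$ centred at $z$.

For small $\ell>0$ take $\chi=(\xi+\ell)^{-k}\chi_0(\xi)$, where $\chi_0$ is smooth and nonincreasing, equal to $1$ for $\xi\le a$ and to $0$ for $\xi\ge2a$. The bracket in \eqref{eq:flux} is at least
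\[
\Bigl[\Bigl(d+\frac94\Bigr)\frac{\xi}{\xi+\ell}-(d+2)\Bigr]\chi .
\]
This is at least $\chi/8$ outside the set $O_\ell=O\cap\{\xi\le(8d+17)\ell\}$, and at least $-(d+2)\chi$ inside it. Therefore
\[
Y:=\int_{B_z}e^2\le C\ell^{-k}\int_{O_\ell}e^2+C\ell^{-k-r-1}\delta .
\]
The set $O_\ell$ lies in a ball of radius $C\sqrt\ell$ about $z$, so its volume is at most $C\ell^d$. On it, Taylor's formula gives $e^2\le C(\delta^2+\ell^3\|e\|^2_{C^3(B_z)})$. Given $\kappa>0$, interpolation on $B_z$ gives $\|e\|_{C^3(B_z)}^2\le CY^{1-\kappa}$ if $s$ is large. Since $d+3-k=\frac12$,
\[
Y\le C\ell^{1/2}Y^{1-\kappa}+C\ell^{-k-r-1}\delta .
\]
Choose $\ell=\delta^{2\kappa}$, with $2\kappa(k+r+1)=\eta/2$. By Young's inequality, the first term on the right is at most $Y/2+C\delta$. Thus
\begin{equation}\label{eq:min}
\int_{B_z}e^2\le C\delta^{1-\eta/2}\qquad(z\in\cZ).
\end{equation}

\emph{Step 2: the unstable equilibria.}
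Let $z$ be unstable. Write $\R^{2d}=F_+\oplus F_0$, where $F_+\ne\{0\}$ is the spectral subspace of $\phi_1'(z)$ for the eigenvalues of modulus greater than $1$, and $F_0$ is the complementary one. For some $\gamma>0$ and suitable norms, $\phi_1'(z)$ expands $F_+$ by at least $1+3\gamma$ and has norm at most $1+\gamma$ on $F_0$. Use the maximum of the two norms on $\R^{2d}$, and choose an open ball $B_z$ about $z$ on which $\|\phi_1'-\phi_1'(z)\|\le\gamma$.

Suppose that two points of $B_z$ differ by $x_++x_0$, with $|x_0|\le|x_+|$. Then their images under $\phi_1$ differ by $x_+'+x_0'$, with
\[
|x_0'|\le(1+2\gamma)|x_+|\le|x_+'| .
\]
Hence the set of points of $B_z$ whose first $n$ iterates stay in $B_z$ meets each translate of $F_+$ in a set of diameter at most $C(1+2\gamma)^{-n}$. By Fubini's theorem, its volume is exponentially small in $n$.

From now on $\Gamma$ is the function in Assumption~\ref{ass}, and $I_T=\int_0^TU_t\Gamma\,dt\ge0$. Shrink the balls around all the critical points until they are disjoint. On the part of $\Omega_{E'}$ outside these balls, $I_1$ has a positive lower bound. An orbit segment over $[0,T-1]$ either meets this part or stays in a single ball. So there is $c>0$ such that, for all $T\ge1$,
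\begin{equation}\label{eq:escape}
I_T\ge c\quad\text{on }\ \Omega_{E'}\setminus\Bigl(N_T\cup\bigcup_{z\in\cZ}B_z\Bigr),
\qquad\text{where }\operatorname{vol}N_T\le C\ee^{-cT}.
\end{equation}

\emph{Step 3: the whole well.}
Put $T=c^{-1}\log(1/\delta)$ and $\mu_2=(d+3)/c$. Choose a nonnegative $b\in C_c^\infty(\R)$ that equals $1$ near the critical values and satisfies $\mu_2\int b\le c\eta/2$. Then choose $\mu_1$ so large that
\begin{equation}\label{eq:mu}
\mu_1\Gamma+(d+3)b(H)\ge d+3\qquad\text{on }\Omega_{E'} .
\end{equation}
Neither $b$ nor $\mu_1$ depends on $\delta$. Let $\chi_1$ be smooth and nonincreasing, equal to $1$ up to $E$ and to $0$ from $E'$ on, and set
\[
\chi(x)=\chi_1(x)\exp\Bigl(-\int_{\min_\Omega H}^x\bigl(\mu_1+\mu_2Tb(x')\bigr)\,dx'\Bigr).
\]
On $H(\Omega)$ we have $0\le\chi\le1$, $\|\chi\|_{C^{r+1}}\le CT^{r+1}$ and $-\chi'\ge(\mu_1+\mu_2Tb)\chi$. Moreover, $\chi(H)\ge C^{-1}\delta^{\eta/2}$ on $\Omega_E$. Omitting the argument $H$, we obtain from \eqref{eq:flux}
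\begin{equation}\label{eq:flux2}
\int_\Omega\chi\,\bigl[\mu_1\Gamma+\mu_2Tb\,\Gamma-(d+2)\bigr]e^2\le CT^{r+1}\delta .
\end{equation}
By \eqref{eq:hyp}, $|U_{-t}(e^2)-e^2|\le Ct\delta$ on $\Omega_{E'}$ for $t\ge0$. The flow preserves volume and the function $\chi b$. Using \eqref{eq:escape} and \eqref{eq:min}, we find
\[
T\int_\Omega\chi b\,\Gamma e^2
\ge\int_\Omega\chi b\,I_T\,e^2-CT^2\delta
\ge c\int_\Omega\chi b\,e^2-C\delta^{1-\eta/2}.
\]
Inserting this in \eqref{eq:flux2} and using \eqref{eq:mu} gives $\int_\Omega\chi e^2\le C\delta^{1-\eta/2}$. The lower bound for $\chi$ on $\Omega_E$ completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:target}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[(i)]
\item Let $h$ lie outside the countable set $\cR$. Then $\inf_{w\in C_c^\infty}\cL(H,w)=0$, and every smooth $u$ with $\inf_{w\in W^{-r}}\cL(u,w)=0$ equals $H$ on $\Omega$.
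\item Let $h$ lie in the set $\cG$ of full measure. Then $\cL(H,w_*)=0$. Thus a network target exists, and every network target has zero target error.
\item Let $h\in\cG$, $E<E^*$ and $0<\eta<1$. If $s$ is large enough, then the bounds $\|u\|_{C^s(\Omega)}+\|w\|_{-r}\le M$ and $\cL(u,w)\le\delta^2$ imply
\begin{equation}\label{eq:stable}
\|u-H\|_{C^2(\Omega_E)}^2+\|Du\|_{C^1(\Omega_E)}\le C\delta^{1-\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e=u-H$ and $\mathcal E=\beta\,(\Lambda u+(U_h-1)w-S/h)$. By \eqref{eq:action},
\begin{equation}\label{eq:erroreq}
\Lambda e=\mathcal E-(U_h-1)w+(A_h-1)\Lambda H\qquad\text{on }\Omega .
\end{equation}

(i) Let $f\in C_c^\infty$ equal $\Lambda H$ on a sublevel set containing $B$. The function $(A_h-1)f$ is orthogonal to $\ker L$. By \eqref{eq:kernel}, it lies in the $L^2$ closure of $(U_h-1)C_c^\infty$. This proves the first claim.

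If $\inf_w\cL(u,w)=0$, then $[e]_z=0$ for $z\in\cZ$, and $U_hu=u$ on $\Omega$. Applying \eqref{eq:kernel} to the functions $\chi(H)1_\Omega u$ gives $De=0$ on $\Omega$. For $\rho$ as in Proposition~\ref{prop:coercive}, the function $\rho e$ is then invariant under the flow, so the last two terms of \eqref{eq:erroreq} vanish when paired with it. As $\|\mathcal E\|_{-r-1}$ can be made arbitrarily small, $\ip{\Lambda e}{\rho e}=0$. The proposition applies for every $\delta>0$ and all $E$ close to $E^*$. Hence $e=0$ on $\Omega$.

(ii) This follows from Lemma~\ref{lem:conseq}(i), \eqref{eq:action} and part (i).

(iii) Choose $E<E_1<E_2<E^*$, with $E_1$ above the critical values, and a small $\kappa>0$. By Lemma~\ref{lem:conseq}(ii),
\[
\|(U_h-1)u\|_{C^r(\Omega_{E_2})}+\|Du\|_{C^1(\Omega_{E_2})}\le C\delta^{1-\kappa},
\]
and $De=Du$. Equation \eqref{eq:erroreq} now reads $\Lambda e=\mathcal E+(U_h-1)(w_*-w)$. If $\rho$ is supported in $\Omega_{E_2}$ and $D\rho=0$, then $(U_{-h}-1)(\rho e)=-U_{-h}(\rho\,(U_h-1)u)$. Therefore
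\[
|\ip{\Lambda e}{\rho e}|
\le\delta\|\rho e\|_{r+1}+C\|w_*-w\|_{-r}\|\rho\,(U_h-1)u\|_r
\le C\delta^{1-\kappa}\|\rho\|_{C^{r+1}} .
\]
Proposition~\ref{prop:coercive}, with $C\delta^{1-\kappa}$ in place of $\delta$ and $\kappa$ in place of $\eta$, gives $\|e\|^2_{L^2(\Omega_{E_1})}\le C\delta^{(1-\kappa)^2}$. A cutoff and interpolation with the $C^s$ bound give $\|e\|^2_{C^2(\Omega_E)}\le C\delta^{(1-\kappa)^3}$. It remains to take $(1-\kappa)^3\ge1-\eta$.
\end{proof}

\section{Learning at a fixed step}\label{sec:learn}

\subsection{Linear HNets}\label{sec:linear}

Estimate \eqref{eq:stable} bounds $u-H$ by about $\delta^{1/2}$, but it bounds $Du$ by about $\delta$. The flows of $u$ and $H$ therefore almost commute, and one defect correction squares the error. The next lemma holds for every $h$ and does not use Assumption~\ref{ass}.

\begin{lemma}\label{lem:defect}
Let $E<E'<E^*$, $K\in C^2(\R^{2d})$, $e=K-H$ and $y\in\Omega_E$. If $\|\nabla e\|_{C^1(\Omega_{E'})}$ and $|x-\phi_h(y)|$ are small enough, then
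\begin{multline*}
\Bigl|X_K(y)+\frac{\phi^K_{-h}(x)-y}{h}-X_H(y)\Bigr|\\
\le C\Bigl(|x-\phi_h(y)|+\|DK\|_{C^1(\Omega_E)}+\|\nabla e\|_{C^1(\Omega_{E'})}\|\nabla e\|_{C^0(\Omega_E)}\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Let $|t|\le h$. By Gronwall's inequality, $\phi_t^K$ maps a fixed neighbourhood of $\Omega_E$ into $\Omega_{E'}$ with bounded derivative, and $\|(\phi_t^K)'-\phi_t'\|\le C\|\nabla e\|_{C^1(\Omega_{E'})}$ on $\Omega_E$. In particular, it suffices to treat $x=\phi_h(y)$. Differentiating $\phi^K_{-t}(\phi_t(y))$ in $t$ gives
\[
\phi^K_{-h}(\phi_h(y))-y=-\int_0^h(\phi^K_{-t})'(\phi_t(y))\,X_e(\phi_t(y))\,dt .
\]
Replacing $(\phi^K_{-t})'$ by $\phi_{-t}'$ causes an error bounded by the product term. Since $\phi_t$ is symplectic, the integrand then becomes $X_{U_te}(y)$. Finally, $U_te-e=\int_0^tU_\tau DK\,d\tau$, so $|X_{U_te}(y)-X_e(y)|\le C\|DK\|_{C^1(\Omega_E)}$.
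\end{proof}

Suppose now that Assumption~\ref{ass} holds, and that in place of $\phi_h$ we have a smooth map $\psi=(\psi_p,\psi_q)$ with
\begin{equation}\label{eq:psi}
\|\psi-\phi_h\|_{C^{r+2}(B)}\le\eps .
\end{equation}
It need not be symplectic. Let $\widehat S(y)$ be the integral of $\psi_p\cdot d\psi_q-p\cdot dq$ along the segment from the centre of $B$ to $y$. Then $|\widehat S-S|\le C\eps$.

Let $\cG'$ be obtained from $\cG$ by removing the countably many $h$ for which two eigenvalues of some matrix $hJ^{-1}\nabla^2H(z)$, $z\in\cZ$, differ by a nonzero multiple of $2\pi i$. For $h\in\cG'$, the matrix exponential is a local diffeomorphism at each of these matrices. Their eigenvalues are nonzero and occur in pairs $\pm\lambda$, so $\phi_h'(z)-I$ is also invertible. The prior information of Section~\ref{sec:setting} now takes the following form. For each $z\in\cZ$ we are given a closed ball in $B$ that has $z$ in its interior and contains no other fixed point of $\phi_h$, and we are given the local branch of the logarithm. For small $\eps$, the map $\psi$ has exactly one fixed point $\hat z$ in this ball. With
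\[
\hat a_z=\bigl(-\widehat S(\hat z)/h,\ 0,\ h^{-1}J\log\psi'(\hat z)\bigr),
\]
the inverse function theorem and \eqref{eq:anchor} give $|\hat z-z|+|\hat a_z-[H]_z|\le C\eps$. Let $\widehat\cL$ be the loss \eqref{eq:loss} with $\psi,\widehat S,\hat z,\hat a_z$ in place of $\phi_h,S,z,[H]_z$.

We use networks with one layer of fixed Fourier features. Fix a cube $Q$ and a function $\beta_1\in C_c^\infty(Q)$ equal to $1$ near $\overline B\cup\phi_h(\overline B)$. Let $\mathcal V$ be the space of products of $\beta_1$ with real trigonometric polynomials on $Q$ of degree at most $1/\eps$. The method is
\begin{align}
(\hat u,\hat w)&=\operatorname*{arg\,min}_{u,w\in\mathcal V}\ \Bigl\{\widehat\cL(u,w)+\eps^2\bigl(\|u\|_\sigma^2+\|w\|_{-r}^2\bigr)\Bigr\},\label{eq:ridge}\\
\widehat X(y)&=X_{\hat u}(y)+\frac{\phi^{\hat u}_{-h}(\psi(y))-y}{h}.\label{eq:correct}
\end{align}
Problem \eqref{eq:ridge} is a strictly convex linear least squares problem with $O(\eps^{-2d})$ unknowns. It needs no initial guess, and no differential equation is solved during training.

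\begin{theorem}\label{thm:learn}
Suppose that Assumption~\ref{ass} holds. Let $h\in\cG'$, $E<E^*$ and $0<\eta<1$, and fix a sufficiently large $\sigma$. Then, for all small $\eps$ and all $\psi$ satisfying \eqref{eq:psi},
\[
\|\hat u-H\|_{C^2(\Omega_E)}\le C\eps^{(1-\eta)/2},\qquad
\|\widehat X-X_H\|_{C^0(\Omega_E)}\le C\eps^{1-\eta}.
\]
\end{theorem}

\begin{proof}
We first show that, for $u,w\in\mathcal V$,
\begin{equation}\label{eq:perturb}
\bigl|\widehat\cL(u,w)^{1/2}-\cL(u,w)^{1/2}\bigr|\le C\eps\,(1+\|u\|_{C^3}+\|w\|_{-r}).
\end{equation}
By the triangle inequality it suffices to compare the residuals, and only the term containing $w$ needs an argument. With $\psi_t=\phi_h+t(\psi-\phi_h)$,
\[
\beta\,(w\circ\psi-w\circ\phi_h)=\int_0^1\beta\,(\psi-\phi_h)\cdot(\nabla w)\circ\psi_t\,dt .
\]
The maps $\phi_{-h}\circ\psi_t$ are $C^1$ close to the identity on the convex set $B$. So the $\psi_t$ are diffeomorphisms of $B$ onto their images, with inverses uniformly bounded in $C^{r+2}$. Pair the integrand with $v\in W^{r+1}$ and change variables. The result is the pairing of $\nabla w$ with a function whose $W^{r+1}$ norm is at most $C\eps\|v\|_{r+1}$. Since $\|\nabla w\|_{-r-1}\le C\|w\|_{-r}$, this proves \eqref{eq:perturb}.

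Choose $w_*$, and a smooth function $H_*$ equal to $H$ near $\overline B\cup\phi_h(\overline B)$, both supported in the interior of $\{\beta_1=1\}$. Then $\cL(H_*,w_*)=0$. Let $u_0,w_0\in\mathcal V$ be $\beta_1$ times the Fourier partial sums of $H_*,w_*$. They satisfy
\[
\|u_0\|_\sigma+\|w_0\|_{-r}\le C,\qquad
\|u_0-H_*\|_{C^2}+\|w_0-w_*\|_{-r-1}\le C\eps .
\]
Hence $\cL(u_0,w_0)\le C\eps^2$, and by \eqref{eq:perturb} the minimum value in \eqref{eq:ridge} is at most $C\eps^2$. It follows that $\|\hat u\|_\sigma+\|\hat w\|_{-r}\le C$ and, by \eqref{eq:perturb} again, that $\cL(\hat u,\hat w)\le C\eps^2$.

Fix $E'\in(E,E^*)$. If $\sigma\ge s+d+1$, with $s$ as in Theorem~\ref{thm:target}(iii), then
\[
\|\hat u-H\|^2_{C^2(\Omega_{E'})}+\|D\hat u\|_{C^1(\Omega_{E'})}\le C\eps^{1-\eta}.
\]
This contains the first estimate. The second follows from Lemma~\ref{lem:defect} with $K=\hat u$ and $x=\psi(y)$.
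\end{proof}

\begin{corollary}\label{cor:rate}
Keep the hypotheses of Theorem~\ref{thm:learn}. Let the data be $(y_i,Y_i)$, $1\le i\le n$, with $Y_i=\phi_h(y_i)+\xi_i$. Here the $y_i$ are independent and uniform on an open ball $B'\supset\overline B$. The noise vectors $\xi_i$ are independent of the $y_i$ and of each other, and have mean zero and bounded variance. There is a map $\psi$, linear in the $Y_i$, for which \eqref{eq:ridge}--\eqref{eq:correct} with $\eps=n^{-(1-\eta)/2}$ gives
\[
\|\widehat X-X_H\|_{C^0(\Omega_E)}\le Cn^{-1/2+\eta}
\]
with probability tending to $1$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Take $\beta_2\in C_c^\infty(B')$ equal to $1$ on $B$, and let $f_j$ be the Fourier basis of a cube containing $B'$. The average
\[
\frac{\operatorname{vol}B'}{n}\sum_{i=1}^n\beta_2(y_i)\,Y_i\,\overline{f_j(y_i)}
\]
is an unbiased estimate of the $j$th Fourier coefficient of $\beta_2\phi_h$, with variance at most $C/n$. Let $\psi$ be the Fourier sum with these coefficients over $|j|\le n^\gamma$, where $\gamma(2d+r+2)=\eta/4$. Since $\beta_2\phi_h$ is smooth, the truncation error in $C^{r+2}$ is $O(n^{-1})$. Thus $\mathbb E\|\psi-\phi_h\|_{C^{r+2}(B)}\le Cn^{-1/2+\eta/4}$. By Markov's inequality, \eqref{eq:psi} holds with probability tending to $1$. Finally, $\eps^{1-\eta}\le n^{-1/2+\eta}$.
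\end{proof}

\subsection{HNets based on integrators}

Lemma~\ref{lem:lap} also applies to the usual loss, which compares the flow of the network with the data. Assumption~\ref{ass} is not needed here. Let $K\in C^2(\R^{2d})$ have bounded first and second derivatives. We call $K$ an \emph{alias} of $H$ if $\phi_h^K=\phi_h$ on $\Omega$ and $K-H$ is not constant on $\Omega$.

\begin{theorem}\label{thm:hnet}
Let $\Omega$ be any well of $H$.
\begin{enumerate}[(i)]
\item Let $h\notin\cR$. Then $\phi_h^K=\phi_h$ on $\Omega$ if and only if $e=K-H$ satisfies $De=0$ and $\phi_h^e=\mathrm{id}$ on $\Omega$. Every alias satisfies $h\sup_\Omega\|\nabla^2e\|\ge2\pi$.
\item Let $h\in\cG$, $E<E^*$ and $0<\eta<1$, and let $s$ be large enough. Let $\mathcal F$ be a family of functions that is bounded in $C^s(\R^{2d})$ and whose closure in $C^2_{\mathrm{loc}}$ contains no alias. Then
\[
\|X_K-X_H\|_{C^0(\Omega_E)}\le C\|\phi_h^K-\phi_h\|_{L^2(\Omega)}^{1-\eta}\qquad\text{for all }K\in\mathcal F .
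\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\phi_h^K=\phi_h$ on $\Omega$, then $U_hK=K$ there. Applying \eqref{eq:kernel} to the functions $\chi(H)1_\Omega K$ gives $De=0$ on $\Omega$. Whenever $De=0$ on $\Omega$, the flow of $e$ conserves $H$, stays in $\Omega$ and commutes with $\phi_t$. Hence $\phi_t^K=\phi_t\circ\phi_t^e$ on $\Omega$, and the equivalence follows. For an alias, $X_e$ has a nonconstant $h$-periodic orbit $y(t)$ in $\Omega$. Its velocity has mean zero, and $|\ddot y|\le\sup_\Omega\|\nabla^2e\|\,|\dot y|$. Wirtinger's inequality gives the stated bound, which is that of \cite{yorke}.

(ii) Put $\delta=\|\phi_h^K-\phi_h\|_{L^2(\Omega)}$ and fix $E'\in(E,E^*)$. Any sequence in $\mathcal F$ with $\delta\to0$ has a subsequence that converges in $C^2_{\mathrm{loc}}$. The limit has the time-$h$ map $\phi_h$ on $\Omega$ and is not an alias, so it differs from $H$ by a constant there. Hence $\|\nabla e\|_{C^1(\Omega_{E'})}\to0$ as $\delta\to0$, uniformly over $\mathcal F$.

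Since $K\circ\phi_h^K=K$, we have $\|(U_h-1)K\|_{L^2(\Omega)}\le C\delta$. Lemma~\ref{lem:conseq}(ii) gives $\|DK\|_{C^1(\Omega_E)}\le C\delta^{1-\eta}$. The maps $\phi_h^K-\phi_h$ are bounded in $C^{s-1}(\Omega)$, so interpolation gives $\|\phi_h^K-\phi_h\|_{C^0(\Omega_E)}\le C\delta^{1-\eta}$. Lemma~\ref{lem:defect} with $x=\phi_h^K(y)$ now yields
\[
\|\nabla e\|_{C^0(\Omega_E)}\le C\delta^{1-\eta}+C\|\nabla e\|_{C^1(\Omega_{E'})}\|\nabla e\|_{C^0(\Omega_E)} .
\]
For small $\delta$, the last term is absorbed by the left side.
\end{proof}

Suppose that an HNet in $\mathcal F$ is trained through $m$ steps of a Runge--Kutta method $\Phi$ of order $\nu$, and that $s\ge\nu+2$. For large $m$ the global error of the method is $O(m^{-\nu})$, uniformly over $\mathcal F$. Theorem~\ref{thm:hnet} then gives
\[
\|X_K-X_H\|_{C^0(\Omega_E)}\le C\Bigl(\bigl\|(\Phi^K_{h/m})^m-\phi_h\bigr\|_{L^2(\Omega)}+m^{-\nu}\Bigr)^{1-\eta}.
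\]
In contrast to the bound of \cite{zjzt}, the loss is real, the network need not be analytic, and $h$ need not be small.

\subsection{Limits of identification}

The following examples have $d=1$. In each of them different Hamiltonians produce identical data, so the obstruction applies to every loss.

\begin{example}[resonant steps]\label{ex:res}
Let $H=\frac12(p^2+q^2)$ and $h=2\pi j/k$, with positive integers $j,k$. Take a nonzero $\chi\in C_c^\infty((0,E^*))$, and let $\Psi_\tau$ be the flow of the Hamiltonian $\chi(H)\operatorname{Re}(p+iq)^k$. It commutes with $\phi_h$, so $K=H\circ\Psi_\tau$ has the time-$h$ map $\Psi_\tau^{-1}\circ\phi_h\circ\Psi_\tau=\phi_h$. For small $\tau\ne0$, the function $K$ is strongly convex, equals $H$ near the minimum, and is different from $H$. Thus a dense countable set of steps may have to be excluded. Letting nonresonant steps approach $h$ shows also that the constants in our estimates cannot be locally uniform in the step.
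\end{example}

\begin{example}[small oscillations]\label{ex:alias}
For the pendulum $H=\frac12p^2-\cos q$, let $2\pi I(E)$ be the area enclosed by the libration of energy $E$. The flow of $I(H)$ is $2\pi$-periodic. For every $h$ and every integer $k$, the Hamiltonian $H+(2\pi k/h)I(H)$ therefore has the same time-$h$ map as $H$ in the libration region. These Hamiltonians correspond to the different logarithms in \eqref{eq:anchor}.
\end{example}

\begin{example}[unbounded motion]
For every $h$ and $\tau$, the Hamiltonians $p$ and $p+\tau\sin(2\pi q/h)$ have the same time-$h$ map; similar examples appear in \cite{ss,zjzt}. So without confinement, identification can fail at every step, even among arbitrarily close Hamiltonians.
\end{example}

\section{Conclusion}\label{sec:concl}

For Hamiltonian motion in a well and almost every step, the target error of an HNet is due to the loss and is not forced by the sampling. Under the virial condition, conservation of energy and the action equation give a quadratic loss whose network target is the true Hamiltonian. Linear least squares and one defect correction then reach a nearly parametric rate with the step held fixed. Without the virial condition, the data determine the Hamiltonian up to first integrals with periodic flow, and the usual loss controls the error once these are excluded.

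The estimates hold for each fixed pair $(H,h)$. Their constants are not explicit and, by Example~\ref{ex:res}, cannot be uniform in $h$. We have not optimized the Sobolev indices or tested the method numerically. It remains open whether a linear characterization holds without Assumption~\ref{ass}, and what can be achieved when the initial states are also observed with noise.

\end{document}
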